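# Optimal Extinction Rate of a Size-Age Dependent Population with Gaussian Birth Sizes and a Reproductive Refuge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear population model structured by age, size and position, with a control localized in all three variables. Simporé proved null controllability under conditions that force every newborn to meet the control, or die, before becoming fertile. We show what can be achieved without these conditions. We take Gaussian newborn sizes whose mean varies affinely with the size of the parent, analytic growth and size-dependent mortality, and a fertility with simple zeros at the ends of the fertile ages $(\hat a,\bar a)$.

From any control region meeting the fertile ages, a control of finite energy gives the decay $\exp(-(c\,t\log t)^{t/\bar a})$. If the smallest newborns finish reproducing before they reach the controlled sizes, this rate is optimal up to the value of $c$, for every initial state that is producing offspring. In particular, no such state can be driven to zero. If they only start reproducing before reaching these sizes, the lower bound holds with $\bar a$ replaced by any $d<\hat a$. A family of other birth kernels gives other rates, some of them triply exponential.

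**Keywords.** Population dynamics, lack of null controllability, optimal decay rate.

**AMS subject classifications.** 93B05, 93B07, 92D25.

## Introduction

Age-structured population models go back to Sharpe, Lotka and McKendrick. Size was added later, because individuals of the same age can differ widely; see Webb [15]. For control theory, size creates a geometric difficulty. A device acts on a range of ages and sizes, and an individual born very small or very large may reproduce outside that range. The null controllability theorems of [12, 13] exclude this by assumption.

We study an example in which it does occur. Extinction in finite time is then impossible. The control can nevertheless produce a decay faster than any double exponential, and we determine the best rate.

The paper has three parts. The first states the results and constructs the controls, the second proves the lower bound, and the third is an appendix.

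## 1. The size-age model with Gaussian birth sizes

### 1.1. Model, assumptions and notation

We consider the system with probabilistic birth of [12]:

$$
\begin{cases}
\partial_ty+\partial_ay+\partial_s(g(s)y)-Ly+(\mu_1(a)+\mu_2(s))y=\mathbf 1_{Q_1}u,\\[2pt]
y(x,0,s,t)=\displaystyle\int_0^A\!\!\int_0^S\beta_0(a)k(\hat s,s)\,y(x,a,\hat s,t)\,d\hat s\,da,\\[2pt]
y(x,a,0,t)=0,\qquad y|_{t=0}=y_0\in L^2(\Omega\times(0,A)\times(0,S)).
\end{cases}\tag{1.1}
$$

Here $\Omega$ is a smooth bounded connected open set. The operator $L$ is uniformly elliptic and in divergence form, with symmetric $C^2(\overline\Omega)$ coefficients and the conormal Neumann condition. The control region is $Q_1=\omega\times(a_1,a_2)\times(s_1,s_2)$, where $\omega\subset\Omega$ is open and nonempty, $0\le a_1<a_2\le A$ and $0\le s_1<s_2\le S$. No sign constraint is imposed on $u$ or $y$. Unlabelled norms are $L^2$ norms.

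As in [12], put

$$
G(s)=\int_0^s\frac{dr}{g(r)},\qquad S_1^*=G(s_1),\qquad S_2^*=G(S)-G(s_2),\qquad T_1=\max\{S_1^*,\,a_1+S_2^*\}.
$$

We make the following assumptions.

- **(H1)** The growth rate $g$ is positive and real-analytic on $[0,S]$.
- **(H2)** The fertility $\beta_0$ is continuous, positive on $(\hat a,\bar a)$ and zero elsewhere, where $0<\hat a<\bar a<\min\{A,G(S)\}$. It is $C^2$ on $[\hat a,\bar a]$, with nonzero one-sided derivatives at both ends.
- **(H3)** The mortalities are nonnegative, $\mu_1\in L^1_{loc}([0,A))\cap C^1([0,\bar a])$, and $\mu_2$ is real-analytic on $[0,S)$. Their integrals may diverge at $A$ and $S$, as they do in [12].
- **(H4)** For some $s_0\in\mathbb R$, $h\ne0$ and $v>0$,
$$k(\hat s,s)=\frac1{Z(\hat s)}\exp\Big(-\frac{(s-s_0-h\hat s)^2}{2v}\Big),$$
where $Z$ makes $k(\hat s,\cdot)$ a probability density on $(0,S)$.

The proofs cover a larger class of kernels.

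- **(H4′)** We have $k(\hat s,s)=p(s)E(s\hat s)w(\hat s)\ge0$, with $p,w$ positive and real-analytic on $[0,S]$. The function $E(z)=\sum_{m\ge0} e_mz^m$ has real nonzero coefficients, and
$$\big|\log|e_m|+m\gamma(m)\big|\le C(m+1).$$
Here $\gamma:[0,\infty)\to[1,\infty)$ is nondecreasing and unbounded, $\gamma(2x)\le C\gamma(x)$, and $\gamma(x)\le C(1+x)^{1/5}$.

Expanding the square shows that (H4) implies (H4′), with $E(z)=e^{hz/v}$ and $\gamma(x)=\log(e+x)$.

We call $y_0$ *reproducing* if $\int_0^A\beta_0(a)y_0(\cdot,a,\cdot)\,da\not\equiv0$. A nonnegative $y_0$ is reproducing as soon as it contains individuals of fertile age.

### 1.2. Main results and comments

#### Main results

**Theorem 1.1.** *Assume (H1)–(H4).*

*(i) Suppose that $(a_1,a_2)$ meets $(\hat a,\bar a)$. There are $c,C,t_*>0$ such that every $y_0$ admits a control $u\in L^2(Q_1\times(0,\infty))$ with $\|u\|\le C\|y_0\|$ and*

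$$\|y(t)\|\le\exp\big(-(c\,t\log t)^{t/\bar a}\big)\,\|y_0\|\qquad(t\ge t_*).$$

*(ii) Suppose that $T_1>\bar a$, and let $y_0$ be reproducing. Then $y(T)\ne0$ for every $T>0$ and every $L^2$ control. Moreover, for each $M>0$ there are $C,T_*>0$ such that*

$$\|y(T)\|\ge\exp\big(-(C\,T\log T)^{T/\bar a}\big)$$

*whenever $T\ge T_*$ and $\|u\|_{L^2(Q_1\times(0,T))}\le M$.*

*(iii) If $S_1^*>\hat a$, the conclusions of (ii) hold with $\bar a$ replaced by any $d\in(0,\hat a)$.*

Let $\mathcal E(T)$ be the infimum of $\|y(T)\|$ over controls of norm at most $M$. Under the hypotheses of (i) and (ii), and for $M$ large enough, we obtain

$$
\log\log\frac1{\mathcal E(T)}=\frac T{\bar a}\,(\log T+\log\log T)+O(T).\tag{1.2}
$$

For the general kernels, set $\Gamma_c(x)=c\,x\gamma(x)$ and let $\Gamma_c^j$ be its $j$-th iterate.

**Theorem 1.2.** *Assume (H1)–(H3) and (H4′).*

*(i) Suppose that $(a_1,a_2)$ meets $(\hat a,\bar a)$. There are $c,C,x_0>0$, with $c\gamma(x_0)\ge2$, such that for all large $T$ every $y_0$ admits a control with $\|u\|\le C\|y_0\|$ and*

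$$\|y(T)\|\le\exp\big(-\Gamma_c^J(x_0)\big)\|y_0\|,\qquad J=\lfloor(T-A)/\bar a\rfloor-2.$$

*(ii) Suppose that $T_1>\bar a$ and $d=\bar a$, or that $S_1^*>\hat a$ and $0<d<\hat a$. For each reproducing $y_0$ and each $M>0$ there is $C\ge2$ such that*

$$\|y(T)\|\ge\exp\big(-\Gamma_C^{\lceil T/d\rceil}(C)\big)\qquad\text{for all }T>0\text{ and }\|u\|\le M.$$

For example, take $\gamma(x)=(1+x)^\alpha$ with $0<\alpha\le1/5$, and $e_m=e^{-m\gamma(m)}$. The logarithms $v_j$ of the iterates tend to infinity and satisfy $v_{j+1}=(1+\alpha)v_j+O(1)$. In place of (1.2) we then get the triply exponential law $\log\log(1/\mathcal E(T))\asymp(1+\alpha)^{T/\bar a}$.

#### Comments

The geometric hypotheses of the main theorem of [12] amount to $T_1<\min\{a_2,\hat a\}$. They give null controllability for $T>A-a_2+T_1+\max\{S_1^*,S_2^*\}$. Theorem 1.1(iii) shows that the bound $\hat a$ on $S_1^*$ cannot be increased, however much time is allowed.

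The condition $T_1>\bar a$ describes a reproductive refuge. Either the smallest newborns finish reproducing below size $s_1$, or some newborns outgrow the control region before age $a_1$ and then live through all the fertile ages.

The two main terms of (1.2) depend only on the last fertile age. They do not depend on $h$, $v$, $g$, $L$ or $Q_1$. In the second model of [12], by contrast, a newborn has exactly the size of its parent. Size then increases along every line of descent, and the population vanishes by time $G(S)$ without any control.

#### Related works

The controllability of age-structured models with diffusion was first studied by Ainseba and Aniţa [1]. Maity, Tucsnak and Zuazua [8] localized the control in age by combining characteristics with parabolic observability. Size was included by Fragnelli and Yamamoto [4], Simporé and Biccari [13], and Simporé [12]. The last two are the works closest to ours.

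Olive [9] recently reduced null controllability to the Fattorini–Hautus test for systems that are null controllable up to finite-dimensional spaces, with an application to age structure. Our example lies outside that class, since its null controllable states have infinite codimension. Rapidly stabilizable systems that are not null controllable appear in [7]. We know of no earlier matching bounds on the extinction rate of (1.1).

Several of our tools are borrowed. The iteration in Section 1.4 follows Lebeau and Robbiano [6], with steps of fixed length as in impulse control [10]. Analyticity of a nonlocal kernel was used for observability in [3]. Hu and Olive [5] derive obstructions to control from the supports of convolutions, and Step 2 of Section 2.3 is a quantitative argument of that kind. The kernel $\Phi_n$ of Section 2.2 comes from sampling theory; see [11].

#### The main novelties

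- The upper bound needs no condition on the controlled sizes.
- The lower bound holds for each reproducing state and for all controls of bounded energy.
- When $T_1>\bar a$, the two bounds match through the second term of (1.2).

#### Sketch of the proof and outline

At relative cost $e^{Cn}$, the control can cancel $n$ moments of the size distribution of the parents. The Gaussian kernel damps what remains by roughly $1/n!$. Thus one generation turns a population of norm $e^{-\ell}$ into one of norm $e^{-c\ell\log\ell}$. Sections 1.3 and 1.4 prove this by duality.

Conversely, if the births are small, so are the moments of the parents. In the refuge the size distribution of the parents is analytic, so it is small there pointwise. Inverting a convolution in age then shows that the births were already small one generation earlier. This is done in Section 2.

### 1.3. The semigroup and its adjoint

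From now on we assume (H1)–(H3) and (H4′). Put $\sigma=G(s)$, $\Sigma=G(S)$ and $\varphi=G^{-1}$, and replace $y,u$ by $gy,gu$. Norms change by bounded factors. The growth term becomes $\partial_\sigma y$, and the controlled sizes become $(S_1^*,\Sigma-S_2^*)$. The birth law reads $y|_{a=0}=\mathcal K\int_0^A\beta_0\,y\,da$, where

$$
\mathcal KB(\sigma)=p(\sigma)\int_0^\Sigma E\big(\varphi(\sigma)\varphi(\hat\sigma)\big)w(\hat\sigma)B(\hat\sigma)\,d\hat\sigma .
$$

Here $p,w,\mu_2$ now stand for $(gp)\circ\varphi$, $w\circ\varphi$ and $\mu_2\circ\varphi$. Set

$$\pi_1(a)=e^{-\int_0^a\mu_1},\qquad\pi_2(\sigma)=e^{-\int_0^\sigma\mu_2},\qquad\kappa=\beta_0\pi_1 .$$

The system defines a strongly continuous semigroup, given by integration along characteristics [12, 15]. It is the product of $e^{tL}$ and the semigroup without diffusion. The adjoint system is

$$
\partial_tq-\partial_aq-\partial_\sigma q-Lq+(\mu_1+\mu_2)q=\beta_0(a)w(\sigma)\psi(\sigma,t),\qquad q|_{a=A}=q|_{\sigma=\Sigma}=0,
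$$

with initial value $q_0$ in the domain of the adjoint generator. We omit the variable $x$, and write

$$
\psi(\sigma,t)=\int_0^\Sigma E\big(\varphi(\sigma)\varphi(\xi)\big)p(\xi)f(\xi,t)\,d\xi,\qquad f(\xi,t)=q(0,\xi,t).
$$

For $t>A$, the characteristics give

$$
q(a,\sigma,t)=\int_0^{\bar a}\frac{\kappa(a+r)\pi_2(\sigma+r)}{\pi_1(a)\pi_2(\sigma)}\,w(\sigma+r)\,e^{rL}\psi(\sigma+r,t-r)\,dr,\tag{1.3}
$$

where the integrand is zero if $a+r\ge\bar a$ or $\sigma+r\ge\Sigma$. This formula and the usual energy estimate yield

$$
\|q(t)\|\le C\|f\|_{L^2(t-\bar a,t)}\quad(t>A),\qquad\|f\|_{L^2(0,T)}\le Ce^{CT}\|q_0\|.\tag{1.4}
$$

We write $\mathcal O=\|q\|_{L^2(Q_1\times(0,T))}$. The letters $C$ and $\theta$ denote positive constants, independent of the times and of the integer $n\ge1$. We use three known facts.

- **(F1)** [2, Theorem 1] If $\Pi_n$ projects onto the eigenfunctions of $-L$ with eigenvalue at most $n^2$, then $\|\Pi_n\phi\|_{L^2(\Omega)}\le Ce^{Cn}\|\Pi_n\phi\|_{L^2(\omega)}$.
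- **(F2)** [14, Proposition 6], [7, Lemma 3.8] If $\|q(T)\|\le C_1\mathcal O+\varepsilon\|q_0\|$ for all $q_0$, then each $y_0$ admits a control with $\|u\|\le C_1\|y_0\|$ and $\|y(T)\|\le\varepsilon\|y_0\|$.
- **(F3)** Fix a compact interval $I$ of positive length and $R\ge1$. Every polynomial $P=\sum_{m<n}P_mz^m$ satisfies $\sum|P_m|R^m\le C^n\|P\|_{L^2(I)}$, by expansion in Legendre polynomials. If $\phi$ is holomorphic with $|\phi|\le1$ on a fixed neighbourhood of $I$, then some polynomial of degree less than $n$ is within $Ce^{-\theta n}$ of $\phi$ on $I$ (Bernstein).

Finally, (H4′) gives, uniformly on bounded sets,

$$
\Big|E(z)-\sum_{m<n}e_mz^m\Big|\le C^ne^{-n\gamma(n)}.\tag{1.5}
$$

### 1.4. Proof of the upper bounds

In this subsection $(a_1,a_2)$ meets $(\hat a,\bar a)$.

#### A weak observability inequality

**Theorem 1.3.** *There are constants $C_0\ge2$, $N_0\in\mathbb N$ and $C$ with the following property. Let $n_1\ge N_0$ be an integer and put $n_{i+1}=\lfloor n_i\gamma(n_i)/(2C_0)\rfloor$. Then $n_{i+1}\ge4n_i$, and for $J\ge1$ and $T\ge A+(J+2)\bar a$,*

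$$\|q(T)\|\le Ce^{2C_0n_1}\big(\mathcal O+e^{CT-2C_0n_{J+1}}\|q_0\|\big).$$

The proof rests on an estimate of the renewal term over one generation, which is proved in the appendix. Put $\Lambda(t)=\|f\|_{L^2(t,T)}$.

**Proposition 1.4.** *There is $C_0\ge2$ such that, for $n\ge1$ and $A+\bar a\le t\le T-\bar a$,*

$$\Lambda(t+\bar a)\le e^{C_0n}\Big(\mathcal O+e^{-n\gamma(n)}\Lambda(t)+e^{-\hat an^2}\Lambda(t-2\bar a)\Big).$$

**Proof of Theorem 1.3.** Choose $N_0$ with $\gamma(N_0)\ge16C_0$. Then $n_{i+1}\ge n_i\gamma(n_i)/(4C_0)\ge4n_i$. Since $\gamma(x)=O(x^{1/5})$ and $(6/5)^3<2$, we can enlarge $N_0$ so that $2C_0n_{i+3}\le\hat an_i^2$ for all $i$.

Let $z_i=e^{-2C_0n_i}\Lambda(T-i\bar a)$. For $1\le i\le J$, apply Proposition 1.4 with $n=n_i$ and $t=T-(i+1)\bar a$. This gives

$$z_i\le e^{-C_0n_i}(\mathcal O+z_{i+1}+z_{i+3})\le\max\{\mathcal O,z_{i+1},z_{i+3}\}.$$

By downward induction,

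$$z_1\le\max\{\mathcal O,z_{J+1},z_{J+2},z_{J+3}\}\le\mathcal O+e^{-2C_0n_{J+1}}\Lambda(0).$$

The two estimates (1.4) finish the proof. ∎

#### Construction of the controls

**Proof of Theorem 1.2(i).** Apply Theorem 1.3 and (F2), with $n_1=x_0=N_0$ and $c=1/(4C_0)$. The cost is independent of $T$. Since $n_{J+1}\ge4^J$, the final state is at most $e^{-n_{J+1}}\|y_0\|$ for large $T$. Finally, $n_{J+1}\ge\Gamma_c^J(x_0)$. ∎

**Proof of Theorem 1.1(i).** Fix one sequence $(n_i)$ as above, with $n_1$ large. Divide $(0,\infty)$ into consecutive intervals of lengths $D_j=A+(2j+4)\bar a$, $j\ge1$. On the $j$-th interval, apply Theorem 1.3 and (F2) with first term $n_{j^2}$ and $J=2j+2$. If $n_1$ is large enough, the norm of the state is multiplied by at most

$$Ce^{CD_j+2C_0n_{j^2}-2C_0n_{(j+1)^2+1}}\le e^{-C_0n_{(j+1)^2+1}}.$$

For $j\ge2$, the state at the start of the $j$-th interval is therefore at most $e^{-4C_0n_{j^2}}\|y_0\|$. The control on that interval is at most $Ce^{-2C_0n_{j^2}}\|y_0\|$, and these bounds are summable. By Duhamel's formula, $\|y(t)\|\le e^{-n_{j^2}}\|y_0\|$ throughout the interval when $j$ is large.

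For such $t$ we have $j^2=t/\bar a+O(\sqrt t)$. Lemma 3.1 then gives $\log n_{j^2}=(t/\bar a)\log(t\log t)+O(t)$, which is the claim. ∎

## 2. The lower bound

### 2.1. Reduction to a model without diffusion

Fix a reproducing $y_0$ and $M>0$. Let $u$ be a control on $(0,T)$ of norm at most $M$, extended by zero after $T$. In this section constants may depend on $y_0$, $M$ and $d$, but not on $u$ or $T$.

Choose a normalized eigenfunction $\phi_*$ of $L$ such that $\iint\beta_0\,y_0\,\phi_*\,dx\,da\not\equiv0$. Put

$$Y=e^{-\lambda t}\int_\Omega y\,\phi_*\,dx,\qquad B(t,\sigma)=\int_0^A\beta_0(a)Y(a,\sigma,t)\,da,\qquad b(t,\cdot)=\mathcal KB(t,\cdot).$$

The function $Y$ solves the system without diffusion, with a constant added to $\mu_1$. We include this constant in $\pi_1$ and $\kappa$. We fix $\lambda\ge0$ so large that the corresponding semigroup is exponentially stable. Then $\|B\|_{L^2((0,\infty)\times(0,\Sigma))}\le C$.

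The operator $\mathcal K$ is injective (Lemma 2.1), so $b(0)\ne0$. By Duhamel's formula, $b(t)\to b(0)$ as $t\to0$, uniformly in $u$. Fix $\eta>0$ such that $\|b(t)-b(0)\|\le\|b(0)\|/2$ on $[0,3\eta]$.

Now replace $B$ and $b$ by their convolutions in time with a fixed nonnegative function in $C_c^\infty(0,\eta)$ of integral one. They are defined for $t\ge\eta$ and still satisfy $b=\mathcal KB$. Their time derivatives of order at most four are bounded in $L^2((\eta,\infty)\times(0,\Sigma))$. Set

$$N(t)=\|b\|_{L^2((t,\infty)\times(0,\Sigma))}.$$

Then

$$
N(2\eta)\ge\theta,\qquad N(T+\eta)\le C\|y(T)\|,\qquad\|\partial_t^ib\|_{L^2((t,\infty)\times(0,\Sigma))}\le CN(t)^{1/2}\quad(i\le2).\tag{2.1}
$$

The first bound comes from the choice of $\eta$, and the second from exponential stability. The third is interpolation between $L^2$ and $H^4$ on a half-line.

### 2.2. Lemmas needed for the backward estimate

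Fix $0<\Sigma_1<\Sigma_0<\Sigma$, and let

$$\vartheta=\frac{\mathbf 1_{(0,\Sigma_0)}}{\pi_2},\qquad\Phi_n(z)=\frac{\sin nz}{\pi z}\,e^{-nz^2}.$$

For real $z$ and $l\le2$ we have

$$|\Phi_n^{(l)}(z)|\le Cn^3e^{-nz^2/2}.\tag{2.2}$$

The next two lemmas are proved in the appendix.

**Lemma 2.1.** *The operator $\mathcal K$ is injective. Let $I_0\subset(0,\Sigma)$ be a nonempty open interval. For $B\in L^2(0,\Sigma)$, $n\ge1$, $l\le2$ and $\xi\in[0,\Sigma_1]$,*

$$\|\mathcal KB\|\le C^n\|\mathcal KB\|_{L^2(I_0)}+Ce^{-n}\|B\|,\tag{2.3}$$

$$\Big|\int_0^\Sigma\Phi_n^{(l)}(\sigma-\xi)\,\vartheta(\sigma)B(\sigma)\,d\sigma\Big|\le e^{Cn\gamma(n)}\|\mathcal KB\|+Ce^{-\theta n}\|B\|.\tag{2.4}$$

**Lemma 2.2.** *Let $0<r\le1/2$ and $F=F_0+F_1'+F_2''$, with $F_l\in L^2(\mathbb R)$. Suppose that on $(\xi-2r,\xi+2r)$ the distribution $F$ equals a function that is holomorphic and bounded by $M_F$ in the disc $|z-\xi|<2r$. Then*

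$$\big|F(\xi)-\langle F,\Phi_n(\cdot-\xi)\rangle\big|\le Ce^{-\theta n}\Big(M_F+\sum_l\|F_l\|\Big),$$

*where $C$ and $\theta$ depend only on $r$.*

We also need to invert convolution by $\kappa$, extended by zero to $\mathbb R$. By (H2) and (H3), $\nu=\kappa''$ is a finite measure on $[\hat a,\bar a]$ with nonzero atoms at both ends. Write $\nu=\alpha\,\delta_{\bar a}*(\delta_0-\nu_1)$, where $\alpha\ne0$ and $\nu_1$ is carried by $(-\infty,0)$. For large $R$ we have $\int e^{Rr}\,d|\nu_1|(r)<1$.

A Neumann series therefore gives a locally finite measure $\rho_+$, supported in $(-\infty,-\bar a]$, with $\rho_+*\nu=\delta_0$. In the same way, the atom at $\hat a$ gives $\rho_-$, supported in $[-\hat a,\infty)$, with $\rho_-*\nu=\delta_0$.

For a measure $\rho$, write $(\rho\star F)(t,\sigma)=\int F(t-r,\sigma-r)\,d\rho(r)$. With $D=\partial_t+\partial_\sigma$, we have $D^2(\kappa\star F)=\nu\star F$ in the sense of distributions.

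### 2.3. Going back one generation

There are two cases.

**Case A:** $T_1>\bar a$. We take $d=\bar a$.

**Case B:** $S_1^*>\hat a$. We take $d=\hat a-\delta$, where $0<\delta<\min\{\eta,\hat a,S_1^*-\hat a\}$. This suffices, because decreasing $d$ weakens the theorem.

**Proposition 2.3.** *In both cases, for all $t_1\ge2\eta$ and $n\ge1$,*

$$N(t_1)\le e^{Cn\gamma(n)}N(t_1+d)^{1/2}+Ce^{-n}.$$

**Proof.** Put $t_0=t_1+d$. Call a quantity *small* if it is bounded by $e^{Cn\gamma(n)}N(t_0)^{1/2}+Ce^{-n}$ for every $n\ge1$, with $C$ independent of $t_1$.

Since $\gamma(2x)\le C\gamma(x)$, we may replace $n$ by any fixed multiple of itself. This has two consequences. First, a bound with $e^{-\theta n}$ in place of $e^{-n}$ is enough. Second, by (2.3), for any fixed interval $I_0$,

$$\|b\|_{L^2((t,\infty)\times I_0)}\text{ is small}\quad\Longrightarrow\quad N(t)\text{ is small}.\tag{2.5}$$

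Let $\tilde B=\vartheta B$ and $\tilde b=\vartheta b$, extended by zero to $\mathbb R^2$.

*Step 1: an analytic function unaffected by the control.* We define $F=\rho\star D^2\tilde B$ for a suitable finite measure $\rho$, and consider it on a strip $(t_F,\infty)\times I$.

In Case A, at least one of the intervals

$$(\bar a,S_1^*),\qquad\big(\bar a+\max\{0,\Sigma-S_2^*-a_1\},\,\Sigma\big)$$

is nonempty. Take a nonempty open interval $I$ compactly contained in it, and $\Sigma_1>\sup I$. An individual of size $\sigma\in I$ and age $a\le\bar a$ was born with size $\sigma-a>0$ and has never been in the control region. Before mollification we therefore have, for $t>\bar a$,

$$Y(a,\sigma,t)=\pi_1(a)\frac{\pi_2(\sigma)}{\pi_2(\sigma-a)}\,b(t-a,\sigma-a).\tag{2.6}$$

Hence $\tilde B=\kappa\star\tilde b$ on $(\bar a+\eta,\infty)\times I$. With $\rho=\delta_0$ and $t_F=t_0$, we get $F=\nu\star\tilde b$ on the strip.

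In Case B, take $\Sigma_1=S_1^*$. If $0<\sigma<S_1^*$ and $t>\sigma$, then (2.6) holds for $a<\sigma$, while $Y=0$ for $a>\sigma$. Hence $\tilde B=\kappa\star\tilde b$ on the set

$$\{0<\sigma<S_1^*,\ t>\sigma+\eta\}.$$

Let $\rho$ be the restriction of $\rho_-$ to $[-\hat a,-\hat a+\delta]$, and put $I=(0,\delta)$ and $t_F=t_1$. On the strip, $F$ involves only points of the set above, so $F=(\rho*\nu)\star\tilde b$. The measure $\rho*\nu-\delta_0$ is supported in $[\delta,\infty)$, and $\tilde b$ vanishes at negative sizes. Thus $F=\tilde b$ on the strip.

The rest of this step applies to both cases. The function $b(t,\cdot)/\pi_2$ extends holomorphically to a fixed neighbourhood of $[0,\Sigma_0]$, where it is bounded by $C\|B(t)\|$. So $F(t,\cdot)|_I$ extends holomorphically to a fixed neighbourhood of $I$, with a bound whose $L^2(t_F,\infty)$ norm is at most $C$. On the whole size axis we have

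$$F=\sum_{l=0}^2\binom2l\,\partial_\sigma^l\big(\rho\star\partial_t^{2-l}\tilde B\big).$$

Let $I'$ be the middle third of $I$. For $\xi\in I'$ and $r\in\operatorname{supp}\rho$, we have $\xi-r\in[0,\Sigma_1]$. Applying (2.4) to the time derivatives of $B$ gives

$$
|\langle F(t),\Phi_n(\cdot-\xi)\rangle|\le\sum_{i=0}^2\int\Big(e^{Cn\gamma(n)}\|\partial_t^ib(t-r)\|+Ce^{-\theta n}\|\partial_t^iB(t-r)\|\Big)\,d|\rho|(r).
$$

If $t>t_F$, all the times $t-r$ exceed $t_0$. Lemma 2.2 and (2.1) now show that $\|F\|_{L^2((t_F,\infty)\times I')}$ is small. In Case B we have $F=\tilde b$ there, so (2.5) finishes the proof.

*Step 2: deconvolution in Case A.* Choose an integer $m$ so large that, with $\varepsilon=\bar a/m$, the interval $I'$ contains an interval $(\xi_0,\xi_0+2\varepsilon)$. By (2.1), $N(t_0)$ is small. We show that if $t'\in[t_1+\varepsilon,t_0]$ and $N(t')$ is small, then $N(t'-\varepsilon)$ is small. Applying this $m$ times proves the proposition.

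Let $b^-=\tilde b\,\mathbf 1_{t'-\varepsilon<t<t'}$ and $b^+=\tilde b\,\mathbf 1_{t>t'}$. On $(t'-\varepsilon+\bar a,\infty)\times I'$ we have

$$\nu\star b^-=F-\nu\star b^+,$$

so the $L^2$ norm of $\nu\star b^-$ on this set is small. Moreover, $\nu\star b^-$ vanishes for $t>t'+\bar a$. Since $\rho_+*\nu=\delta_0$, it follows that for $t'-\varepsilon<t<t'$,

$$b^-(t,\xi)=\int_{[-\bar a-\varepsilon,\,-\bar a]}(\nu\star b^-)(t-r,\xi-r)\,d\rho_+(r).$$

Take $\xi\in I_0=(\xi_0-\bar a,\,\xi_0-\bar a+\varepsilon)$. Then $\xi-r\in I'$ and $t-r>t'-\varepsilon+\bar a$. By Minkowski's inequality, the norm of $b$ on $(t'-\varepsilon,t')\times I_0$ is small. Together with the smallness of $N(t')$ and (2.5), this shows that $N(t'-\varepsilon)$ is small. ∎

### 2.4. Proof of the lower bounds

**Proof of Theorem 1.2(ii).** Suppose that $N(t)\ge e^{-\ell}$, where $t\ge2\eta$ and $\ell\ge1$. Apply Proposition 2.3 with $n=\lceil\ell+\log 2C\rceil$, where $C\ge1$ is its constant. We obtain

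$$N(t+d)\ge\tfrac14e^{-2\ell-2Cn\gamma(n)}\ge e^{-C'\ell\gamma(\ell)}.$$

Start from $N(2\eta)\ge\theta$ and repeat this $\lceil T/d\rceil$ times. The time reached is at least $T+2\eta$, where $N\le C\|y(T)\|$ by (2.1). Enlarging the constant gives the stated bound. ∎

**Proof of Theorem 1.1(ii) and (iii).** The bound just proved is positive for every $T$ and $M$, so $y(T)\neq0$. For $\gamma(x)=\log(e+x)$, Lemma 3.1 gives $\Gamma_C^{\lceil T/d\rceil}(C)\le(C'T\log T)^{T/d}$ for large $T$. ∎

## 3. Appendix

### 3.1. Proof of Proposition 1.4

Write $\Pi=\Pi_n$ and

$$X=\mathcal O+e^{-n\gamma(n)}\Lambda(t)+e^{-\hat an^2}\Lambda(t-2\bar a).$$

We must show that $\Lambda(t+\bar a)\le e^{Cn}X$. Choose nonempty open intervals $I_a\Subset(a_1,a_2)\cap(\hat a,\bar a)$ and $I_\sigma\Subset(S_1^*,\Sigma-S_2^*)$.

*Step 1: the space variable.* Let $t<\tau<T$. The product structure of the semigroup and (1.4) give

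$$\|(1-\Pi)q(\tau)\|\le Ce^{-\bar an^2}\|q(\tau-\bar a)\|\le Ce^{-\bar an^2}\|f\|_{L^2(\tau-2\bar a,\,\tau-\bar a)}.$$

Applying (F1) at each $(a,\sigma,\tau)$ and integrating, we find

$$\|\Pi q\|_{L^2(\Omega\times I_a\times I_\sigma\times(t,T))}\le e^{Cn}X.\tag{3.1}$$

When $a=0$, only $r\ge\hat a$ contributes to (1.3). Hence

$$\|(1-\Pi)f\|_{L^2(t+\bar a,T)}\le Ce^{-\hat an^2}\Lambda(t)\le CX.$$

It remains to estimate $\Pi f$.

*Step 2: recovery of $n$ coefficients.* By (1.5),

$$\Pi\psi(\sigma,\tau)=\sum_{m<n}\varphi(\sigma)^m\psi_m(\tau)+\mathcal R(\sigma,\tau),\qquad\|\mathcal R(\sigma,\tau)\|_{L^2(\Omega)}\le C^ne^{-n\gamma(n)}\|f(\tau)\|.$$

Take $\chi_1\in C_c^\infty(I_a)$ with $\int\chi_1\kappa=1$, and a nonzero $\chi_2\in C_c^\infty(I_\sigma)$ with $\chi_2\ge0$. On polynomials of degree less than $n$, consider the scalar product $\int P(\varphi)Q(\varphi)\chi_2\pi_2w\,d\sigma$. Let $P_m$ represent the functional that extracts the $m$-th coefficient. By (F3), this functional has norm at most $C^n$, and the coefficients of $P_m$ are at most $C^n$. Thus $\Theta_m=\chi_1(a)\chi_2(\sigma)P_m(\varphi(\sigma))$ satisfies

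$$\|\Theta_m\|_{C^1}\le C^n,\qquad\iint\Theta_m\,\kappa\,\pi_2\,w\,\varphi^l\,da\,d\sigma=\delta_{ml}\quad(l<n).$$

The function $\tilde q=\pi_1\pi_2\Pi q$ solves $(\partial_\tau-\partial_a-\partial_\sigma-L)\tilde q=\kappa\pi_2w\,\Pi\psi$. Testing against $\Theta_m$ gives $\psi_m=U_m'+V_m$, where

$$U_m=\iint\Theta_m\tilde q\,da\,d\sigma,$$

$$V_m=\iint\Big(\tilde q\,(\partial_a+\partial_\sigma)\Theta_m-\Theta_mL\tilde q-\Theta_m\kappa\pi_2w\,\mathcal R\Big)\,da\,d\sigma .$$

Since $\|L\Pi\|\le n^2$, estimate (3.1) shows that $U_m$ and $V_m$ have norm at most $e^{Cn}X$ in $L^2(\Omega\times(t,T))$.

*Step 3: return to age zero.* By (1.3),

$$\Pi f(\xi,\tau)=\sum_{m<n}\int W_m(r)e^{rL}(U_m'+V_m)(\tau-r)\,dr+\int W_0(r)e^{rL}\mathcal R(\xi+r,\tau-r)\,dr,$$

where

$$W_m(r)=\kappa(r)\,\frac{\pi_2(\xi+r)}{\pi_2(\xi)}\,(w\varphi^m)(\xi+r)\,\mathbf 1_{\xi+r<\Sigma}.$$

The function $W_m$ is supported in $[\hat a,\bar a]$. The survival ratio is monotone in $r$ and at most one, so the supremum and total variation of $W_m$ are at most $C^n$, uniformly in $\xi$. An integration by parts gives

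$$\int W_m\,e^{rL}U_m'(\tau-r)\,dr=\int e^{rL}U_m(\tau-r)\,dW_m(r)+\int W_m\,Le^{rL}U_m(\tau-r)\,dr.$$

For $\tau\in(t+\bar a,T)$, all the times $\tau-r$ lie in $(t,T)$. Minkowski's inequality therefore yields $\|\Pi f\|_{L^2(t+\bar a,T)}\le e^{Cn}X$. ∎

### 3.2. Proof of Lemma 2.1

Put $M_m=\int_0^\Sigma\varphi^mwB\,d\sigma$, so that $\mathcal KB/p=\sum e_mM_m\varphi^m$. If $\mathcal KB=0$, all the moments $M_m$ vanish, and hence $B=0$.

Let $R=\max\{1,S\}$. By (1.5), and by (F3) on the closure of $\varphi(I_0)$,

$$\sum_{m<n}|e_mM_m|R^m\le C^n\big(\|\mathcal KB\|_{L^2(I_0)}+e^{-n\gamma(n)}\|B\|\big).\tag{3.2}$$

Since $\gamma$ tends to infinity, this and (1.5) prove (2.3).

Now use (3.2) with $2n$ in place of $n$. For $m<n$ we have $|e_m|\ge C^{-n}e^{-n\gamma(n)}$, and so

$$|M_m|\le C^n\big(e^{n\gamma(n)}\|\mathcal KB\|+e^{-n\gamma(n)}\|B\|\big).$$

Let $\phi$ be holomorphic with $|\phi|\le1$ in the disc $|z|<2\Sigma$. Then $(\phi/w)\circ G$ is holomorphic and uniformly bounded on a fixed neighbourhood of $[0,S]$. By (F3), it is within $Ce^{-\theta n}$ on $[0,S]$ of a polynomial of degree less than $n$, whose coefficients are at most $C^n$. We insert the moment bounds and replace $n$ by a fixed multiple. This gives

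$$\Big|\int_0^\Sigma\phi B\,d\sigma\Big|\le e^{Cn\gamma(n)}\|\mathcal KB\|+Ce^{-n}\|B\|.\tag{3.3}$$

By (F3) again, there is a polynomial $P$ of degree at most $\varepsilon n$ within $Ce^{-\theta\varepsilon n}$ of $1/\pi_2$ on $[0,\Sigma_0]$. It satisfies $|P|\le C^{1+\varepsilon n}$ on the disc. Fix $\varepsilon>0$ small compared with $(\Sigma_0-\Sigma_1)^2$. Considering $(0,\Sigma_0)$ and $(\Sigma_0,\Sigma)$ separately, (2.2) then gives

$$\big\|(P-\vartheta)\,\Phi_n^{(l)}(\cdot-\xi)\big\|_{L^2(0,\Sigma)}\le Ce^{-\theta n}.$$

The entire function $P\,\Phi_n^{(l)}(\cdot-\xi)$ is bounded by $e^{Cn}$ on the disc. Normalize it and apply (3.3), with $n$ replaced by a sufficiently large fixed multiple. This proves (2.4). ∎

### 3.3. Proof of Lemma 2.2

We may take $\xi=0$. Let $\chi\in C_c^\infty(-2r,2r)$ equal one on $[-r,r]$. By (2.2), $\|(1-\chi)\Phi_n\|_{H^2}\le Ce^{-\theta n}$. Up to an error of the stated size, $\langle F,\Phi_n\rangle$ therefore equals

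$$\int_{-r}^r\frac{e^{inz}-e^{-inz}}{2\pi iz}\,e^{-nz^2}F(z)\,dz .$$

Move the path to the lower semicircle $|z|=r$. Then move the path of the term containing $e^{inz}$ to the upper semicircle, which contributes $F(0)$ by the residue theorem.

Write $z=z_1+iz_2$. On its own semicircle, each exponential factor has modulus $e^{-n(|z_2|+z_1^2-z_2^2)}$. This is at most $e^{-nr^2}$, because $|z_2|\le1/2$. The two remaining integrals are thus at most $CM_Fe^{-nr^2}$. ∎

### 3.4. A recurrence

**Lemma 3.1.** *Let $x_1\ge2$ and $x_{j+1}\ge2x_j$, and suppose that $x_{j+1}/(x_j\log x_j)$ stays between two positive constants. Then $\log x_j=j\log(j\log j)+O(j)$.*

**Proof.** The numbers $v_j=\log x_j$ satisfy $v_{j+1}=v_j+\log v_j+O(1)$. We have $v_j\ge j\log2$ and $\sqrt{v_{j+1}}\le\sqrt{v_j}+C$, so $\log v_j\asymp\log j$. Summing the recurrence gives $v_j\asymp j\log j$, and hence $\log v_j=\log(j\log j)+O(1)$. Summing once more gives the result. ∎

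## Conclusion

For Gaussian birth sizes, under (H1)–(H3) and with a control region meeting the fertile ages, the quantity $T_1$ of [12] separates two regimes. If $T_1<\hat a$, that paper gives extinction in finite time. If $T_1>\bar a$, no reproducing state can be driven to zero, and the best decay with finite energy is $\exp(-(c\,t\log t)^{t/\bar a})$, up to the value of $c$. Theorem 1.2 shows that this rate is set by the birth kernel.

The intermediate range is only partly settled. If $\hat a<S_1^*\le T_1\le\bar a$, we have proved $\log\log(1/\mathcal E(T))\asymp T\log T$, but not the exact constant. If $S_1^*\le\hat a\le T_1\le\bar a$, we have proved only the upper bound.

## References

1. B. Ainseba, S. Aniţa, Local exact controllability of the age-dependent population dynamics with diffusion, *Abstr. Appl. Anal.* 6 (2001).
2. N. Burq, I. Moyano, Propagation of smallness and control for heat equations, *J. Eur. Math. Soc.* 25 (2023); arXiv:1912.07402.
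3. E. Fernández-Cara, Q. Lü, E. Zuazua, Null controllability of linear heat and wave equations with nonlocal spatial terms, *SIAM J. Control Optim.* 54 (2016).
4. G. Fragnelli, M. Yamamoto, Carleman estimates and controllability for a degenerate structured population model, *Appl. Math. Optim.* 84 (2021).
5. L. Hu, G. Olive, Null controllability and finite-time stabilization in minimal time of one-dimensional first-order 2×2 linear hyperbolic systems, *ESAIM Control Optim. Calc. Var.* 27 (2021).
6. G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995).
7. H. Liu, G. Wang, Y. Xu, H. Yu, Characterizations of complete stabilizability, arXiv:2012.07253.
8. D. Maity, M. Tucsnak, E. Zuazua, Controllability and positivity constraints in population dynamics with age structuring and diffusion, *J. Math. Pures Appl.* 129 (2019).
9. G. Olive, Compactness-uniqueness method for null controllability, arXiv:2611.14790.
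10. K. D. Phung, G. Wang, Y. Xu, Impulse output rapid stabilization for heat equations, arXiv:1611.10075.
11. G. Schmeisser, F. Stenger, Sinc approximation with a Gaussian multiplier, *Sampl. Theory Signal Image Process.* 6 (2007).
12. Y. Simporé, Null controllability of size-age dependent population dynamics models, arXiv:2408.05291.
13. Y. Simporé, U. Biccari, Controllability and positivity constraints in population dynamics with age, size structuring and diffusion, arXiv:2209.04018.
14. E. Trélat, G. Wang, Y. Xu, Characterization by observability inequalities of controllability and stabilization properties, *Pure Appl. Anal.* 2 (2020).
15. G. F. Webb, Population models structured by age, size, and spatial position, in *Structured Population Models in Biology and Epidemiology*, Lecture Notes in Math. 1936, Springer, 2008.
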